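# Balanced k-Median with Given Centers Is Hard on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *Balanced k-Median*, a cluster pays its size times the total distance from its points to its center, and different clusters have different centers. Behsaz, Friggstad, Salavatipour and Sivakumar [Algorithmica '19] solved this problem exactly on line metrics when every point may be a center. They also gave quasi-polynomial approximation schemes for trees and doubling metrics, even with a restricted set of possible centers. They left open how to cluster the points optimally once the centers are known.

We show that this last task is strongly NP-hard, already on the line. We also show that the original problem, in which any $k$ distinct points may be chosen as centers, is strongly NP-hard on a weighted path with extra leaves at one end. So, unless P = NP, the exact algorithm extends neither to restricted centers nor to trees with one branching vertex, and neither approximation scheme can be made fully polynomial.

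For $k$ given centers on a line with polynomially bounded integer coordinates, we give an exact algorithm running in $2^k$ times polynomial time. We prove that any smaller base would also break the base 2 for Set Cover with sets of unrestricted size.

## 1 Introduction

Center-based clustering involves two decisions: where to put the centers, and which center serves each point. For the classical objectives the second decision is trivial. This paper concerns an objective for which it is intractable, even in one dimension.

An instance of *Balanced k-Median* (BkM) consists of a metric $d$, a set $C$ of $n$ clients, a set $F$ of facilities and an integer $k$. We open $k$ distinct facilities $f_1,\dots,f_k$, called centers, and partition $C$ into possibly empty clusters $C_1,\dots,C_k$. The goal is to minimize
$$\sum_{i=1}^k |C_i|\sum_{v\in C_i} d(v,f_i).$$
In the original form of the problem, $C=F=V$ is the whole metric space. We write *Fixed-center BkM* (FBkM) for the case $|F|=k$, in which only the partition has to be chosen.

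If the cluster sizes are also known, FBkM is a transportation problem. Behsaz et al. [3] point out that no optimal assignment method is apparent when only the centers are known. They list this among the reasons why techniques for $k$-median are difficult to transfer to BkM.

### 1.1 Related Work

BkM has mostly been studied as a proxy for Min-Sum $k$-Clustering, since the two objectives agree up to a factor of 2. Guttmann-Beck and Hassin [8] solve it in time $n^{O(k)}$ by enumerating centers and sizes. Bartal, Charikar and Raz [2] gave a polylogarithmic approximation, which was improved to $O(\log n)$ in [3].

Our starting point is the remaining results of [3]. These are a quasi-polynomial time approximation scheme (QPTAS) for trees and for doubling metrics with arbitrary $C$ and $F$, and an exact polynomial-time algorithm for line metrics. The line algorithm does not record which facilities it has used. This is harmless when $C=F=V$, because each cluster can be centered at its own median. Naderi, Rezapour and Salavatipour [14] later obtained quasi-polynomial schemes for the min-sum objective itself.

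The earlier lower bounds that we know of concern general or high-dimensional metrics. Cohen-Addad, Karthik and Lee [5] proved hardness of approximation within 1.415 for Min-Sum $k$-Clustering. Karthik et al. [11] prove conditional running-time lower bounds for BkM, in which the difficulty lies in selecting the centers. When discussing squared Euclidean distances, they also remark that assigning points to known centers is likely to be hard. We know of no earlier proof that FBkM is NP-hard in any metric.

Some other clustering problems are NP-hard on the line. Examples are minimum-load $k$-facility location [1] and clustering with prescribed cluster capacities [13]. There, a min-max objective or the capacities impose hard packing constraints. FBkM has no such constraints, so our reduction has to create them from the objective.

Set Cover with $u$ elements and $M$ sets can be solved in time $2^u(uM)^{O(1)}$. Cygan et al. [6] conjectured that the base 2 is optimal even for sets of large constant size. Recent preprints [4, 12] refute that conjecture, with algorithms for sets of at most logarithmic size. We do not use the conjecture. Our reduction handles sets of *arbitrary* size, for which we know of no algorithm with a base below 2.

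### 1.2 Results and Techniques

Our main result (Theorem 1) is that FBkM is NP-hard on the line, even if all points are distinct integers between $0$ and $n^2$. The line is both a tree metric and a doubling metric. Hence, unless P = NP, neither QPTAS of [3] can be improved to an FPTAS. Nor can either be made exact in quasi-polynomial time, unless all of NP has quasi-polynomial algorithms.

Second, the original problem with $C=F=V$ and distinct centers is strongly NP-hard on *brooms* (Theorem 2). A broom is an edge-weighted path with extra leaves attached to one endpoint. So a single branching vertex separates the exact algorithm of [3] from NP-hardness.

Third, FBkM on the line with polynomially bounded integer coordinates can be solved in $2^k$ times polynomial time (Theorem 4). A base below 2 would give a base below 2 for unrestricted Set Cover (Theorem 3).

All three lower bounds use one construction, which we call a *ladder*. Its centers lie very close to the origin, and its clients lie near $+1$ and $-1$. The clients force $k$ nested clusters of nearly equal size, which are grouped into blocks. Clusters can trade clients cheaply within a block, but not between blocks.

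If all clients were on the right, larger clusters would prefer centers further to the right, and sorting would match centers to clusters. We put just enough clients on the left to cancel this preference exactly. A second-order effect remains: a cluster whose center is at $x$ would like to grow by $x$. The total size of a block is fixed, so all its clusters can be satisfied only if the positions of their centers sum to zero. This encodes 3-Partition.

For Set Cover, the sum in a block must be allowed to lie in an arbitrary prescribed set. We achieve this with a gadget that uses only two additional centers, however large that set is.

Section 2 shows that we may treat clients as divisible. Section 3 analyzes the ladder and proves the two NP-hardness results. Section 4 gives the reduction from Set Cover, and Appendix A gives the algorithm.

## 2 Divisible Clients

**Definition 1** *A* divisible instance *consists of centers $x_f\in\mathbb R$, which may coincide, and a measure $\mu$ on $\mathbb R$. The measure is a finite sum of* pieces*, each an atom or a uniform mass on an interval, with rational data. A solution is a decomposition $\mu=\sum_f X_f$ into nonnegative measures, called clusters. Its cost is*
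$$\sum_f X_f(\mathbb R)\int |q-x_f|\,dX_f(q).$$

The following is immediate from the cost formula.

**Observation 1** *Suppose all points stay in $[-2,2]$ and the total mass stays at most $H$. Moving each client and center by at most $\epsilon$ changes the cost of a solution by $O(\epsilon H^2)$. Adding, deleting or reassigning a total mass of $\epsilon$ changes it by $O(\epsilon H)$. Deleting mass never increases it.*

**Lemma 1** *Let $0<\gamma<1$. Consider a divisible instance in $[-3/2,3/2]$ with total mass between $3$ and $H$, at most $H$ pieces and at most $H$ centers. For some integer $R=\Theta(H^3/\gamma)$, we can turn it into an instance with indivisible clients of mass $R^{-2}$, in which clients and centers occupy distinct multiples of $R^{-3}$ in $[-2,2]$. The deleted mass, the distance moved by any point and the change in the optimum are each at most $\gamma$. The time needed is polynomial in $R$ and the input length.*

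**Proof.** Replace each interval piece by $R$ equal, evenly spaced atoms. This moves mass by $O(1/R)$ and leaves at most $HR$ atoms. Round the mass of each atom down to a multiple of $R^{-2}$, which deletes mass at most $H/R$, and split the atoms into clients of mass $R^{-2}$. Any solution can be made to keep these clients whole by reassigning mass at most $HR^{-2}$ per atom, or $H^2/R$ in total.

There are now at most $HR^2+H$ clients and centers. A left-to-right sweep moves them to distinct multiples of $R^{-3}$, each by $O(H/R)$. By Observation 1, the optimum changes by $O(H^3/R)$ over all these steps. A large enough constant in the choice of $R$ gives the claim. ■

Multiplying masses by $R^2$ and coordinates by $R^3$ now gives an ordinary FBkM instance, with all costs multiplied by $R^7$. It has $n\ge 2R^2$ clients, so after a translation its points are distinct integers in $[0,n^2]$.

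## 3 NP-Hardness on Line Metrics

In this section we prove the following.

**Theorem 1** *FBkM is NP-hard on the line, even when the $n$ clients and the $k$ centers are distinct integers in $[0,n^2]$.*

The optimum of such an instance is an integer of size at most $n^4$. So the theorem also rules out an FPTAS unless P = NP.

We reduce from a generalization of 3-Partition that will be needed again in Section 4.

**Definition 2** *An instance of* Target Partition *consists of numbers $\xi_1,\dots,\xi_k\in[-1,1]$, positive integers $s_1,\dots,s_m$ with sum $k$, and nonempty sets $T_j\subseteq[-s_j,s_j]$. All $\xi_i$ and all elements of the sets $T_j$ are multiples of a given $\rho$, where $1/\rho$ is a positive integer. It is a yes-instance if $\{1,\dots,k\}$ has a partition $A_1,\dots,A_m$ with $|A_j|=s_j$ and $\xi(A_j):=\sum_{i\in A_j}\xi_i\in T_j$ for every $j$.*

Throughout, $O(\cdot)$ hides absolute constants. We assume that $k$ exceeds a suitable absolute constant, since smaller instances can be solved directly. Set
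$$\eta=\frac{\rho^2}{k^6},\qquad \theta=\eta^6,\qquad \gamma=\frac{\theta^2\rho^2}{100k}.$$

### 3.1 The Ladder

The centers are at $\theta\xi_1,\dots,\theta\xi_k$. The *depth* of a client at position $q$ is $|q|$. To place the clients, define
$$\tau_t=1+t\eta,\qquad D_t=\tau_t\tau_{t+1},\qquad N_t=\frac1{\tau_t},\qquad W=\frac1{\tau_k^{2}},\qquad a_t=\frac{N_t-W\tau_t}{2}.$$
The $t$-th cluster is intended to have mass $N_t$, of which $a_t$ lies left of the origin, and to occupy depths between $D_{t-1}$ and $D_t$. For $1\le t\le k$ we have $0\le a_t=O(k\eta)$ and
$$N_t(N_t-2a_t)=W. \tag{1}$$
This identity is what makes the clusters indifferent, to first order, to the way the centers are distributed among them.

Cut $1,\dots,k$ into consecutive *blocks* of lengths $s_1,\dots,s_m$, and let $t_j$ be the first index of block $j$. Call $t\in\{0,\dots,k\}$ *open* if $t$ and $t+1$ lie in the same block, and *closed* otherwise. In particular, $0$ and $k$ are closed. For $1\le t\le k$, let $\mathcal O_t$ be the set of open indices among $t-1$ and $t$. Define $r_t$ and $c_t$ by
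$$r_t=N_t-a_t-\frac{|\mathcal O_t|}4,\qquad (a_t+r_t)\,c_t+\frac14\sum_{u\in \mathcal O_t}D_u=\tau_t .$$
Note that $1/3\le r_t\le1$.

A vector $y\in\mathbb R^k$ is *admissible* if it vanishes outside $\{t_1,\dots,t_m\}$ and $-r_t\le y_t\le 1$ for all $t$. It describes extra mass given to the blocks. Only $y=0$ is needed for Theorem 1. Given $y$, the *reference cluster* $X^0_t$ consists of:

- mass $a_t$ at $-c_t$;
- mass $r_t+y_t$ at $c_t$;
- mass $1/4$ at $D_u$ for each $u\in\mathcal O_t$.

It has mass $N_t+y_t$ and total depth $\tau_t+c_ty_t$. The *ladder* $\mathcal L(y)$ is the divisible instance with the centers above and client measure $\sum_t X^0_t$. Its total mass is at most $2k$.

**Observation 2** *We have $1+\eta=D_0<c_1<D_1<\dots<c_k<D_k=1+O(k\eta)$, and consecutive terms of this sequence differ by at least $\eta/2$.*

To see this, note that $D_{t-1}=\tau_t^2-\eta\tau_t$, that $D_t=\tau_t^2+\eta\tau_t$, and that $N_t\tau_t^2=\tau_t$. So $c_t=\tau_t^2$ if $|\mathcal O_t|\in\{0,2\}$. Otherwise, $|c_t-\tau_t^2|=\eta\tau_t/(4N_t-1)\le\eta\tau_t/2$.

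Finally, let
$$\lambda_t=\tau_t+\frac{c_t}{\tau_t},\qquad P(y)=\sum_{j=1}^m \operatorname{dist}(y_{t_j},\theta T_j)^2,\qquad B=k-\theta W\sum_i\xi_i-\theta^2\sum_i\xi_i^2 .$$

**Definition 3** *The* excess *of a solution of $\mathcal L(y)$ is $\ \mathrm{cost}-\langle\lambda,y\rangle+P(y)-B$.*

### 3.2 The Cost of a Solution

Consider any solution of $\mathcal L(y)$, with its clusters numbered $X_1,\dots,X_k$ in any order. We compare it to the reference clusters using the following parameters.

- $x_t$ is the position of the center of $X_t$. Thus the vector $x$ is a permutation of $\theta\xi$.
- $n_t$ is the mass of $X_t$, and $e_t=n_t-N_t$.
- $\alpha_t$ is the mass of $X_t$ left of the origin, minus $a_t$.
- $Z_t$ is the signed measure $\sum_{u\le t}(X_u-X^0_u)$. Thus $Z_0=Z_k=0$.
- $p_t=Z_t(\mathbb R)$ and $\Gamma_t=\int(|q|-D_t)\,dZ_t(q)$.

These definitions give
$$e_t=y_t+p_t-p_{t-1}. \tag{2}$$
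With $\|\cdot\|$ denoting the Euclidean norm, put
$$E=\|e-x\|^2+P(y),\qquad \Psi=\sum_{t=1}^{k-1}(n_t-n_{t+1})\Gamma_t+2\sum_{t=1}^k x_tn_t\alpha_t .$$

We bound errors in terms of $Q=\|e\|^2+\|x\|^2+\|y\|^2$. We have $\|x\|^2\le k\theta^2$ and $\|e\|^2\le2\|e-x\|^2+2k\theta^2$. Since $T_j\subseteq[-s_j,s_j]$, we also have $\|y\|^2\le 2P(y)+2k^2\theta^2$. These bounds, together with (2), give
$$Q\le 2E+5k^2\theta^2,\qquad |p_t|=O(\sqrt{kQ}). \tag{3}$$

**Lemma 2** *The excess of the solution differs from $E+\Psi$ by at most $E/2+\gamma$.*

**Proof.** Let $S_t=\int|q|\,dX_t(q)$. A client at $q$ is at distance $|q|-\operatorname{sgn}(q)x_t$ from $x_t$. Hence cluster $t$ costs
$$n_tS_t-x_tn_t(n_t-2a_t-2\alpha_t). \tag{4}$$

Let $V_t=c_ty_t+D_tp_t-D_{t-1}p_{t-1}$. Integrating $|q|$ against $X_t=X^0_t+Z_t-Z_{t-1}$ gives
$$S_t=\tau_t+V_t+\Gamma_t-\Gamma_{t-1}.$$
By (2) and $D_t=\tau_t\tau_{t+1}$,
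$$\tau_te_t+N_tV_t=\lambda_ty_t+(\tau_t+\tau_{t+1})p_t-(\tau_{t-1}+\tau_t)p_{t-1},$$
and the last two terms telescope to zero when summed over $t$. Now expand $n_t=N_t+e_t$, use $N_t\tau_t=1$, and sum the $\Gamma$-terms by parts. This gives the exact identity
$$\sum_t n_tS_t=k+\langle\lambda,y\rangle+\langle e,V\rangle+\sum_{t<k}(n_t-n_{t+1})\Gamma_t. \tag{5}$$
For the second term of (4), identity (1) gives
$$n_t(n_t-2a_t)=W+2(N_t-a_t)e_t+e_t^2. \tag{6}$$

By (2), we have $V_t-e_t=(c_t-1)y_t+(D_t-1)p_t-(D_{t-1}-1)p_{t-1}$. Observation 2 and (3) then give $\|V-e\|=O(k^2\eta\sqrt Q)$, so
$$\langle e,V\rangle=\|e\|^2\pm O(k^2\eta Q).$$
Since $N_t-a_t=1-O(k\eta)$ and $|x_t|\le\theta$, we also have
$$\sum_t x_t\big(2(N_t-a_t)e_t+e_t^2\big)=2\langle x,e\rangle\pm O(k\eta Q).$$
Substitute these estimates into (4)–(6), and recall that $B=k-W\sum_tx_t-\|x\|^2$. We get
$$\mathrm{cost}=\langle\lambda,y\rangle+B+\|e-x\|^2+\Psi\pm O(k^2\eta Q).$$
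By (3), the error is $O(k^2\eta)E+O(k^4\eta\theta^2)$. As $k^4\eta\theta^2=100\gamma/k$, this is at most $E/2+\gamma$. ■

### 3.3 Completeness and Soundness

**Lemma 3** *For a yes-instance, there is an admissible $y$ with $P(y)=0$ such that $\mathcal L(y)$ has a solution of excess at most $\gamma$.*

**Proof.** Let $A_1,\dots,A_m$ be a valid partition. Give the centers indexed by $A_j$ to the indices of block $j$, in any order; this defines $x$. Set $y_{t_j}=\theta\xi(A_j)$. Then $y$ is admissible and $P(y)=0$.

The numbers $p_t=\sum_{u\le t}(x_u-y_u)$ vanish at closed indices and satisfy $|p_t|\le k\theta<1/4$. Start from the reference clusters. For every open $t$, transfer the signed amount $p_t$ of the mass at $D_t$ from cluster $t+1$ to cluster $t$.

Now $Z_t$ is the mass $p_t$ at the point $D_t$. So $\Gamma_t=\alpha_t=0$ for all $t$, and $e=x$ by (2). Thus $E=\Psi=0$, and Lemma 2 applies. ■

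**Lemma 4** *For a no-instance and any admissible $y$, every solution of $\mathcal L(y)$ has excess at least $20\gamma$.*

**Proof.** Suppose some solution has smaller excess. Number its clusters so that $n_1\ge\dots\ge n_k$. By Lemma 2,
$$E+2\Psi<42\gamma. \tag{7}$$

Let $M_t$ be the total variation of $Z_t$ outside the single point $D_t$. The first $t$ reference clusters contain all the mass of depth below $D_t$ and none of depth above $D_t$. So $Z_t$ is nonpositive at the former depths and nonnegative at the latter. Observation 2 therefore gives
$$\Gamma_t\ge \frac\eta2 M_t\ge0 .$$
Also $|\alpha_t|\le M_{t-1}+M_t$, because $\alpha_t$ is the mass of $Z_t-Z_{t-1}$ on the negative half-line. If $t$ is closed, there is no client at $D_t$, and so $|p_t|\le M_t$.

We first show that the sizes are close to their reference values. The first sum in $\Psi$ is nonnegative. The total mass left of the origin is below 1, so $|\alpha_t|\le1$ and $\Psi\ge-4k\theta$. By (7) and (3), both $E$ and $Q$ are $O(k\theta)$. Hence
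$$|e_t|,\ |p_t|=O(k\sqrt\theta)=O(k\eta^3)\le\eta^2/8 .$$
In particular, $n_t\le2$ and $n_t-n_{t+1}\ge \eta/D_t-\eta^2/4\ge\eta/2$.

These gaps between the sizes give a better bound on $\Psi$:
$$\Psi\ \ge\ \Big(\frac{\eta^2}4-8\theta\Big)\sum_tM_t\ \ge\ \frac{\eta^2}{8}\sum_t M_t\ \ge \sum_{t\text{ closed}}p_t^2 .$$
Together with (7), this yields
$$\|e-x\|^2+P(y)+\sum_{t\text{ closed}}p_t^2<42\gamma. \tag{8}$$

The blocks partition the centers into sets of sizes $s_1,\dots,s_m$. As we have a no-instance, there is a block $j$, say $\{u+1,\dots,v\}$, for which $x_{u+1}+\dots+x_v$ is at distance at least $\theta\rho$ from $\theta T_j$. By (2), $e_{u+1}+\dots+e_v=y_{t_j}+p_v-p_u$. Therefore
$$\theta\rho\le\sum_{t=u+1}^{v}|e_t-x_t|+|p_u|+|p_v|+\operatorname{dist}(y_{t_j},\theta T_j).$$
The right side has at most $k+3$ terms, and $u$ and $v$ are closed. The Cauchy–Schwarz inequality and (8) give $\theta^2\rho^2<42(k+3)\gamma$. This contradicts $\theta^2\rho^2=100k\gamma$. ■

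**Proof of Theorem 1.** In 3-Partition we are given $k=3m$ positive integers $v_i<b$ with sum $mb$, and must split them into triples of sum $b$. This is NP-hard even when $b$ is polynomial in $k$ [7]. Take
$$\xi_i=\frac{v_i}b-\frac13,\qquad \rho=\frac1{3b},\qquad s_j=3,\qquad T_j=\{0\}.$$
For admissible $y$, we have $P(y)=0$ exactly when $y=0$. By Lemmas 3 and 4, the optimum of $\mathcal L(0)$ is at most $B+\gamma$ for a yes-instance and at least $B+20\gamma$ for a no-instance.

Apply Lemma 1 with $H=4k$. The two bounds become $B+2\gamma$ and $B+19\gamma$. Since $1/\gamma$ is polynomial in $k$, rescaling as in Section 2 completes a polynomial-time reduction. ■

### 3.4 Extension to Brooms

If every client may be a center, the ladder becomes much cheaper, because its right-hand clients are close to each other. We prevent this by giving each of them its own branch.

**Theorem 2** *BkM with $C=F=V$ and distinct centers is NP-hard on brooms with polynomially bounded positive integer edge lengths. This holds whether or not each center is required to belong to its own cluster.*

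**Proof.** Take the instance from the proof of Theorem 1 before rescaling, so that clients have mass $R^{-2}$. Call its clients and centers *old*. Form a path through the left-hand clients and the $k$ centers, keeping their distances on the line. The path ends at the rightmost center $h$. Attach each right-hand client $q$ to $h$ by an edge of length $q-h$. Every vertex of this broom is both a facility and a client of mass $R^{-2}$.

Distances between old clients and old centers are unchanged, and they are at least $1+\eta-\theta-2\gamma\ge1$. Hence each right-hand client is now at distance at least 2 from every other old client.

For a yes-instance, use the old solution and add each old center to its own cluster. This adds $O(k/R^2)\le\gamma$ to the cost, for a total of at most $B+3\gamma$.

For a no-instance, any solution that opens the $k$ old centers costs at least $B+19\gamma$, since deleting the new clients does not increase its cost. Now consider a solution that opens some other vertex. For each open facility $f$, let $u_f$ be the mass of unopened right-hand clients that it serves. Let $d_f=1$ if $f$ is an old center, and $d_f=2$ otherwise. Then $\sum_fu_f\ge k-O(k^2\eta)$ and $\sum_f1/d_f\le k-1/2$. By Cauchy–Schwarz, the cost is at least
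$$\sum_fd_fu_f^2\ \ge\ \frac{(k-O(k^2\eta))^2}{k-1/2}\ \ge\ k+\frac14\ >\ B+19\gamma .$$
Rescaling gives unit clients and integer lengths. ■

## 4 A Reduction from Set Cover

**Theorem 3** *Suppose that, for some $\epsilon>0$, FBkM on the line with distinct integer points in $[0,n^2]$ can be solved in time $2^{(1-\epsilon)k}n^{O(1)}$. Then, for some $\epsilon'>0$, Set Cover with $u$ elements and $M$ sets of arbitrary size can be solved in time $2^{(1-\epsilon')u}(uM)^{O(1)}$.*

Lemmas 3 and 4 already handle arbitrary target sets, provided that a solution may choose $y$ at the price $P(y)-\langle\lambda,y\rangle$. We build a gadget, called a *sieve*, that offers essentially this choice to one block. In the rest of this section, $k$ is the number of centers of the ladder.

### 4.1 The Sieve

Fix a block $j$, and write $c,r,\lambda$ for $c_{t_j},r_{t_j},\lambda_{t_j}$. Let $z_1<\dots<z_\ell$ be the numbers $1-\theta\sigma$ for $\sigma\in T_j$. Define
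$$\pi_i=\frac{\lambda}{2z_i}\quad(i\le\ell),\qquad \pi_{\ell+1}=0,\qquad w_i=\pi_i-\pi_{i+1},$$
$$\beta_i=z_iz_{i+1}\quad(i<\ell),\qquad \beta_\ell=100k .$$
Observation 2 gives $2+\eta\le\lambda\le3$. Since $|z_i-1|\le k\theta$, we have $1\le\pi_i\le2$ for $i\le\ell$.

Let $\delta=\gamma\eta/k^3$. The sieve for block $j$ consists of:

- two centers at $c$;
- an *anchor* of mass $\delta^{-2}$ at $c$;
- for each $i\le\ell$, a *weight* of mass $w_i/\delta$ at $c+\delta^3\beta_i$;
- a *pool* of mass $r+1$, spread uniformly over $[c,\,c+2(r+1)\delta]$.

The instance $\mathcal J$ is obtained from $\mathcal L(0)$ by replacing the atom at $c_{t_j}$ with the sieve for block $j$, for every $j$. It has $k+2m$ centers.

Here is the idea. The $z$ units of the pool nearest to $c$ have total distance $\delta z^2$ from $c$. One center of the sieve serves these, and the other serves the anchor. Weight $i$ either joins the anchor and pays about $w_i\beta_i$, or joins the pool clients and raises their cost by $w_iz^2$. So the sieve should cost about
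$$g_j(z)=\sum_{i=1}^{\ell}w_i\min(z^2,\beta_i).$$

**Lemma 5** *Let $\kappa_j=\lambda(1-z_1/2)$. For $0\le z\le2$,*
$$g_j(z)\ \ge\ \kappa_j-\lambda(1-z)+\operatorname{dist}(1-z,\theta T_j)^2,$$
*with equality if $1-z\in\theta T_j$.*

**Proof.** The $\beta_i$ are increasing and $\beta_\ell>z^2$. For $i<\ell$ we have $w_i\beta_i=\frac\lambda2(z_{i+1}-z_i)$. Hence
$$g_j(z)=\min_{1\le h\le\ell}\Big(\sum_{i<h}w_i\beta_i+\pi_hz^2\Big)=\min_h\Big(\frac\lambda2(z_h-z_1)+\pi_hz^2\Big)=\lambda\Big(z-\frac{z_1}2\Big)+\min_h\pi_h(z-z_h)^2 .$$
The claim follows from $\pi_h\ge1$. ■

### 4.2 Attaching the Sieves

Let $B'=B+\sum_j\kappa_j$, and note that $B'\le4k$.

**Lemma 6** *The optimum of $\mathcal J$ is at most $B'+2\gamma$ for a yes-instance, and at least $B'+19\gamma$ for a no-instance.*

**Proof.** Each sieve lies within $4\delta$ of its point $c$. By Observation 2, it is at distance at least $\eta/4$ from every client and center outside it.

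**Yes-instances.** Take $y$ and the solution from Lemma 3. In sieve $j$ we have $1-y_{t_j}=z_h$ for some $h$. Let one center serve the anchor and the weights $i<h$. This cluster has mass $\delta^{-2}(1+O(\delta))$ and total distance $\delta^2\sum_{i<h}w_i\beta_i$. Let the other center serve the remaining weights and the nearest $z_h$ units of the pool. This cluster has mass $\pi_h/\delta+z_h$ and total distance $\delta z_h^2+O(k\delta^2)$. Together they cost $g_j(z_h)+O(k\delta)$.

The rest of the pool has mass $r+y_{t_j}$, and we serve it like the atom at $c$ in $\mathcal L(y)$. By Observation 1 and Lemma 5, the total cost is at most $B'+\gamma+O(k^2\delta)\le B'+2\gamma$.

**No-instances.** It suffices to consider a solution of cost at most $10k$. Fix a sieve, and let $n_-\le n_+$ be the masses of the clusters of its two centers.

*(a) Little mass leaves the sieve.* An outside center that serves mass $v$ from the sieve pays at least $v^2\eta/4$. There are at most $3k$ centers, so the mass that leaves is at most $3k\sqrt{40k/\eta}\le1/\eta$. Thus
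$$n_-+n_+\ge\delta^{-2}+\pi_1/\delta-1/\eta. \tag{9}$$
In particular, $n_+\ge\delta^{-2}/2$.

*(b) Little mass enters the sieve.* The last weight has mass at least $1/\delta$. Each unit of it in the larger cluster pays at least $50k\delta$, so at most $1/(5\delta)$ of it lies there. By (a),
$$n_-\ge \frac4{5\delta}-\frac1\eta\ge\frac1{2\delta}.$$
Call mass *stray* if it is served by a center of a sieve to which it does not belong. Each unit of stray mass pays at least $\eta/(8\delta)$. So the stray mass over all sieves is at most $80k\delta/\eta$.

*(c) The sieve pays its intended cost.* Let $z\in[0,r+1]$ be the mass of the sieve's own pool in its two clusters. This mass pays at least $n_-\delta z^2$. If $n_-\delta\ge\pi_1$, that is at least $\pi_1z^2\ge g_j(z)$.

Otherwise, (9) gives $n_+\ge\delta^{-2}-1/\eta$. Let $v_i^-/\delta$ and $v_i^+/\delta$ be the masses of weight $i$ in the smaller and the larger cluster. Then $n_-\delta\ge\sum_iv_i^-$, and (a) gives $\sum_i(w_i-v_i^--v_i^+)\le\delta/\eta$. The two clusters therefore cost at least
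$$z^2\sum_iv_i^-+\Big(1-\frac{\delta^2}\eta\Big)\sum_iv_i^+\beta_i\ \ge\ \Big(1-\frac{\delta^2}\eta\Big)\sum_i(v_i^-+v_i^+)\min(z^2,\beta_i)\ \ge\ g_j(z)-O(\delta/\eta).$$

*(d) The rest is a solution of a ladder.* For each sieve set $y_{t_j}=1-z$, with $z$ as in (c). This defines an admissible $y$. Take the clusters of the $k$ ladder centers and delete all anchor and weight mass from them. Add to one of these clusters all stray mass that comes from pools or from atoms of the ladder. Then move their pool mass to the respective points $c_{t_j}$. The result is a solution of $\mathcal L(y)$. Its total mass is at most $2k$, so by Observation 1 these changes add $O(k^2\delta/\eta)$ to the cost of the $k$ clusters.

By Lemma 4 and (c), the original solution costs at least
$$B+20\gamma+\sum_j\lambda_{t_j}y_{t_j}-P(y)+\sum_jg_j(1-y_{t_j})-O(k^2\delta/\eta).$$
By Lemma 5 and $k^2\delta/\eta=\gamma/k$, this is at least $B'+19\gamma$. ■

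The total mass of $\mathcal J$, its number of pieces and $1/\gamma$ are all $(k/\rho)^{O(1)}$. Lemma 1 now gives the following.

**Corollary 1** *Target Partition reduces in time $(k/\rho)^{O(1)}$ to FBkM on the line with $k+2m$ centers and $n=(k/\rho)^{O(1)}$ clients, all at distinct integers in $[0,n^2]$.*

### 4.3 Encoding Sets as Sums

The remaining steps use known devices: guessing a large set (see [15]), merging sets into a few groups (as in [6]), and the greedy construction of integers with distinct subset sums.

**Proof of Theorem 3.** Let the universe be $\{1,\dots,k\}$, and suppose we must decide whether $b\le k$ sets suffice to cover it. Let $0<\sigma<1/4$ be a constant to be chosen.

For each input set with more than $\sigma k$ elements, test whether its complement can be covered by $b-1$ sets. The usual dynamic program over subsets does this in total time $2^{(1-\sigma)k}(kM)^{O(1)}$. If a test succeeds, we accept. Otherwise we discard all these sets.

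Call a subset of the universe *small* if it has at most $2\sigma k$ elements. The number $\Lambda$ of small subsets is at most $2^{h(2\sigma)k}$, where $h$ is the binary entropy function. For each small $A$, compute the minimum number $\operatorname{cov}(A)$ of remaining input sets needed to cover $A$. The same dynamic program does this in time $(\Lambda kM)^{O(1)}$.

Given a cover, shrink its sets until they are disjoint. Then collect them into groups, closing a group as soon as it has at least $\sigma k$ elements. This shows that a cover by at most $b$ sets exists if and only if the universe has a partition into $m\le1/\sigma+1$ nonempty small sets $A_j$ with $\sum_j\operatorname{cov}(A_j)\le b$. We try all $k^{O(1/\sigma)}$ choices of $m$, of sizes $s_j\le 2\sigma k$ with sum $k$, and of budgets $b_j$ with sum at most $b$.

Next choose integers $v_1,\dots,v_k$ in order. Let $v_i$ be the least positive integer that is not of the form $v(A)-v(A')$ for small $A,A'\subseteq\{1,\dots,i-1\}$. Then $v_i\le\Lambda^2$. Moreover, distinct small sets have distinct sums. Otherwise, the largest index in their symmetric difference would violate the rule by which its integer was chosen.

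Set $\rho=\Lambda^{-2}$, $\xi_i=\rho v_i$ and
$$T_j=\{\xi(A):\ |A|=s_j,\ \operatorname{cov}(A)\le b_j\},$$
skipping any choice for which some $T_j$ is empty. Since sums identify small sets, a cover exists exactly when one of these Target Partition instances is a yes-instance.

By Corollary 1 and the assumed algorithm, each instance can be solved in time $2^{(1-\epsilon)(k+2m)}(k\Lambda)^{O(1)}$, where the last exponent does not depend on $\sigma$. Choose $\sigma$ so small that all the powers of $\Lambda$ above are at most $2^{\epsilon k/2}$. We may assume $\epsilon<1$, and the theorem follows with $\epsilon'=\min(\sigma,\epsilon/2)$. ■

## 5 Conclusion

BkM is solvable in polynomial time on a path when any vertex may be a center. We have shown that it becomes strongly NP-hard if the centers are prescribed, or if leaves are attached to one end of the path. For prescribed centers with polynomially bounded integer coordinates, the $2^k$ dependence of our algorithm cannot be given a smaller base without doing the same for unrestricted Set Cover.

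The gaps in our reductions are inverse polynomial. They do not exclude a PTAS for trees or doubling metrics, and they do not bear on the $O(\log n)$ ratio for general metrics. They also rely on each facility being opened at most once. Since our brooms have many leaves, a natural next question is whether BkM with $C=F=V$ is solvable in polynomial time on trees with three leaves.

## A Exact Algorithm for Given Centers

Let the clients be at integers $q_1\le\dots\le q_n$ and the centers at integers $x_1,\dots,x_k$, all in $[0,\Delta]$. A partition of the clients is *non-crossing* if there are no indices $a<b<c<d$ with $a,c$ in one part and $b,d$ in another.

The next lemma is essentially Lemma 5 of [3]. We include a proof to make clear that it never moves a center.

**Lemma 7** *Some optimal FBkM solution on the line is non-crossing.*

**Proof.** Let $n_f$ be the cluster sizes in an optimal solution. Choose distinct positive numbers $m_f$ close to $n_f$, and positions $q'_1<\dots<q'_n$ close to the $q_i$. Among assignments with sizes $n_f$, take one that minimizes $\sum_fm_f\sum_{i\in C_f}|q_i'-x_f|$. If the perturbation is small enough, this assignment is also optimal for the original instance.

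Suppose $m_f>m_g$. The function $\varphi(q)=m_f|q-x_f|-m_g|q-x_g|$ is strictly decreasing left of $x_f$ and strictly increasing right of $x_f$. So for $a<b<c$,
$$\varphi(q'_b)<\max\big(\varphi(q'_a),\varphi(q'_c)\big).$$
If $a,c\in C_f$ and $b\in C_g$, exchanging $b$ with one of $a$ and $c$ would lower the perturbed cost. Any two crossing clusters contain such a triple, whichever of them has the larger multiplier. ■

We combine an interval dynamic program, similar to that of [3], with inclusion–exclusion in the style of [9, 10].

Fix a set $Y$ of centers. We count non-crossing partitions whose parts are labeled by centers in $Y$, with repeated labels allowed. Let $\mathcal A_Y[i,j]$ be the generating polynomial of these labeled partitions of the clients $i,\dots,j$. The exponent of the variable $u$ records the number of parts, and the exponent of $v$ records the cost. For an empty interval the polynomial is 1.

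An auxiliary polynomial $\mathcal B_Y[i,j,f,s,\ell]$ counts the partitions in which the part containing $i$ has label $f$ and exactly $\ell$ members. That part is charged with multiplier $s$ and is not counted in the exponent of $u$. Splitting at its next member gives
$$\begin{aligned}
\mathcal B_Y[i,j,f,s,1]&=v^{s|q_i-x_f|}\,\mathcal A_Y[i+1,j],\\
\mathcal B_Y[i,j,f,s,\ell]&=v^{s|q_i-x_f|}\sum_{i<i'\le j}\mathcal A_Y[i+1,i'-1]\;\mathcal B_Y[i',j,f,s,\ell-1]\qquad(\ell\ge2),\\
\mathcal A_Y[i,j]&=u\sum_{f\in Y}\sum_{s=1}^n\mathcal B_Y[i,j,f,s,s].
\end{aligned}$$
The degrees are at most $n$ in $u$ and $n^2\Delta$ in $v$, and the coefficients have polynomially many bits. So the tables for one set $Y$ can be filled in time $(kn\Delta)^{O(1)}$.

To allow empty clusters, extend each labeled partition with $h\le k$ parts by a list of $k-h$ further labels. The resulting $k$ labels are distinct exactly when every center occurs among them. By inclusion–exclusion, the generating polynomial of the extended partitions with distinct labels is
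$$\sum_{Y\subseteq\{1,\dots,k\}}(-1)^{k-|Y|}\sum_{h=1}^{k}|Y|^{k-h}\,[u^h]\,\mathcal A_Y[1,n].$$
By Lemma 7, the smallest exponent of $v$ with a nonzero coefficient is the optimum.

To recover a solution, note that we can forbid center $f$ for client $i$ by setting all entries $\mathcal B_Y[i,\cdot,f,\cdot,\cdot]$ to zero. We fix the clients' centers one at a time, each time keeping a choice that preserves the optimum. This proves:

**Theorem 4** *FBkM on the line with integer coordinates in $[0,\Delta]$ can be solved exactly in time $2^k(kn\Delta)^{O(1)}$.*
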